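# Low-Rank Oriented Matroids Fit Every Matrix: Generalization in Collaborative Prediction Requires Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that every $n\times n$ sign matrix agrees, on 99% of its entries, with a matrix whose columns are topes of an oriented matroid of rank $(\log n)^{O(\log\log\log n)}$. Real matrices need rank $\Omega(n)$ for this. In fixed rank $k$, dropping realizability raises the sample complexity of collaborative prediction from $O(n)$ to $n^{2-O(k^{-1/4})}$. We construct the oriented matroids by perturbing a real matrix with a nonlinear map that respects all short linear relations.

## 1 Introduction

In collaborative prediction we see a set $S$ of entries of a matrix $Y\in\{\pm1\}^{n\times m}$ and try to predict the others. For a prediction $X\in\{\pm1\}^{n\times m}$, let $\mathcal D(X;Y)$ be the fraction of all entries on which it errs, and let $\mathcal D_S(X;Y)$ be the fraction within $S$. Suppose $X$ is restricted to be the sign pattern of a real matrix of rank $k$. Then the two quantities are close once $S$ contains about $k(n+m)$ random entries, whatever $Y$ may be [1, 2].

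Srebro and Jaakkola [1] obtained the first bound of this kind using *oriented matroids*. The columns of $\operatorname{sign}(UV)$ are among the linear classifications of the rows of $U$, which are called the *topes* of the oriented matroid of $U$. Each oriented matroid has few topes, and few oriented matroids are *realizable*, that is, arise from a real matrix [4, 5]. Multiplying the two counts gives the bound. Srebro and Jaakkola noted that this ignores the overlaps between different oriented matroids, since a matrix uses only $m$ topes.

This raises the question of what makes low rank generalize. General oriented matroids are the standard combinatorial model of linear classification [3]. They have no more topes than realizable ones, they obey the theorems of Radon, Helly, Carathéodory and Farkas, and each is represented by an arrangement of topological hyperplanes. They are too numerous for a union bound. If they overlapped enough, however, generalization would follow from the combinatorics of linear separation alone.

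We show that it does not. The failure is nearly as complete as the VC dimension allows (Figure 1).

| | real matrices of rank $k$ | oriented matroids of rank $k$ |
|---|---|---|
| sign vectors available to a column, $k$ fixed | $O(n^{k-1})$ | $O(n^{k-1})$ |
| distribution-free sample complexity, $k$ fixed | $\Theta(n)$ | $n^{2-O(k^{-1/4})}$ |
| rank that fits every matrix with 1% error | $\Theta(n)$ | $(\log n)^{O(\log\log\log n)}$ |

Figure 1: The effect of dropping realizability, for $n\times n$ matrices. The last two entries on the right are proved here.

**Prior Work** Srebro, Alon and Jaakkola [2] sharpened the bound of [1] using Warren's theorem [6]. That theorem also shows that most sign matrices have *sign-rank* $\Omega(n)$ [7], where the sign-rank is the least rank of a real matrix with the given signs. Lienkaemper [8] uses oriented matroids as a relaxation for detecting low-rank structure. Zhang [9, Proposition 20.6] considers the possibility that Hadamard matrices have oriented-matroid rank much smaller than their sign-rank.

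The classical way to produce many oriented matroids is to bend hyperplanes independently near isolated degenerate points. Fox, Pach and Suk [10] apply such moves to extremal point-line configurations and obtain $2^{\Omega(n^{4/3})}$ intersection graphs of pseudo-segments. The same moves give $\Omega(n^{4/3})$ freely assignable entries in rank three. We know of no larger exponent in any fixed rank. The obstacle is that in much denser configurations the degenerate points are joined by degenerate lines and planes, so the moves are no longer independent.

Weaker structures are known to be flexible. Classes of bounded VC dimension can have nearly linear sign-rank [11]. Random matrices have logarithmic $\mathbb Z_2$-index [12], and all matrices have polylogarithmic list replicability [9]. Closest in spirit, Balcan and Harvey [13] prove learning lower bounds by constructing unoriented matroids in which the ranks of many sets can be chosen independently. None of these results supplies an oriented matroid.

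Our proofs borrow three tools: generic points on flats [14], Prony's method of recovering a measure from its moments [15], and counting the zeros of a determinant with multiplicity, as in the construction of subspace designs [16].

## 2 Generalization Error for Low-Rank Oriented Matroids

All the oriented matroids we construct are uniform, and for these the axioms are short.

**Definition 1** ([3, Theorem 3.6.2 and Sections 3.5, 3.7]). *A* uniform oriented matroid *of rank $k$ on $[n]$ is given by an alternating map $\chi$ from $k$-tuples of distinct elements to $\{\pm1\}$ with the following property. For every $(k-2)$-tuple $I$ and four further distinct elements $p,q,r,s$, the signs*

$$\chi(I,p,q)\chi(I,r,s),\qquad -\chi(I,p,r)\chi(I,q,s),\qquad \chi(I,p,s)\chi(I,q,r) \tag{1}$$

*are not all equal. A vector $T\in\{\pm1\}^n$ is a* tope *if, for every tuple $C=(i_0,\dots,i_k)$ of distinct elements, the signs*

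$$(-1)^j\,\chi(C\setminus i_j)\,T_{i_j},\qquad j=0,\dots,k, \tag{2}$$

*are not all equal.*

Let $\mathcal O(n,m,k)$ be the set of matrices in $\{\pm1\}^{n\times m}$ whose columns are topes of a single oriented matroid of rank at most $k$, uniform or not. It contains every matrix of sign-rank at most $k$. For $k\ge n$ it contains every sign matrix.

**Definition 2.** *A set $Z\subseteq[n]\times[m]$ is* free in rank $k$ *if the signs outside $Z$ can be fixed so that every choice of signs on $Z$ gives a matrix in $\mathcal O(n,m,k)$.*

We write $\log$ for the logarithm to base two.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all $n\ge2$, $m\ge16$ and $0<\epsilon\le1/2$. Some set $Z\subseteq[n]\times[m]$, with at least $(1-\epsilon)m$ entries in every row, is free in rank*

$$k\le\left(\frac{C\log n\,\log^2m}{\epsilon}\right)^{9+\log\log\log m}.$$

*The signs outside $Z$ can all be taken to be $+1$.*

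In particular, every sign matrix is within error $\epsilon$ of $\mathcal O(n,m,k)$. This rules out both post-hoc bounds and learning.

**Corollary 2.** *Let $k$ be as in Theorem 1.*

*(a) For every $Y$ and every $S$ with $0<|S|<nm$, some $X\in\mathcal O(n,m,k)$ has $\mathcal D_S(X;Y)\le2\epsilon$ and errs on at least a $1-2\epsilon$ fraction of the unobserved entries.*

*(b) Every algorithm that reads at most $p$ entries, even adaptively, has expected error at least $\frac12\left(1-\epsilon-\frac p{nm}\right)$ on some $Y\in\mathcal O(n,m,k)$.*

*Proof.* (a) Permute the columns of $Z$ at random. Each entry then lies outside $Z$ with probability at most $\epsilon$. For some permutation, the fraction of observed entries outside $Z$ and the fraction of unobserved entries outside $Z$ sum to at most $2\epsilon$. Within $Z$, set $X=Y$ on $S$ and $X=-Y$ off $S$.

(b) Choose the signs on $Z$ independently and uniformly. Each unread entry of $Z$ is mispredicted with probability $1/2$. □

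Our second result concerns fixed rank. A set of entries is *shattered* by a class of matrices if the class attains every sign pattern on it. Free sets are shattered.

**Theorem 3.** *For all integers $s\ge4$ and $n\ge2$, some subset of $[n]\times[n]$ of size at least*

$$\frac{n^{2-4/s}}{8s^3}$$

*is free in rank $7s^4$. Conversely, every set shattered by $\mathcal O(n,n,k)$ has at most $2n^{2-1/(k+1)}+kn$ entries.*

When entries are drawn from an arbitrary distribution, the sample complexity at a fixed small error and fixed confidence is proportional to the size of the largest shattered set [17]. Its exponent therefore tends to $2$ as the rank grows, whereas for real matrices it is $1$ in every fixed rank. Taking $s=\lceil\log n\rceil$ gives $\Omega(n^2/\log^3n)$ free entries in rank $O(\log^4n)$. By the converse, the rank in Theorem 1 cannot be $o(\log n)$ when $m=n$.

Both theorems rest on a criterion for freeness, which we prove next.

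## 3 Sign Configurations of a Perturbed Matrix

We start from a real matrix $UV$ with many zeros and try to give the zeros arbitrary signs. A linear perturbation of $U$ has only $nk$ parameters. Condition (1), however, involves only six determinants at a time, so a much weaker form of linearity suffices.

Call a map $\delta:\mathcal K\to\mathbb R^n$, defined on a set $\mathcal K\subseteq\mathbb R^k$, *six-term linear* if

$$\sum_{l=1}^6c_lz_l=0\quad\Longrightarrow\quad\sum_{l=1}^6c_l\,\delta(z_l)=0\qquad(z_l\in\mathcal K,\ c_l\in\mathbb R).$$

For a set or tuple $I$ of rows, $U_I$ denotes the corresponding submatrix.

**Lemma 4.** *Let $U\in\mathbb R^{n\times k}$ with $n\ge k\ge2$, and let $v_1,\dots,v_m\in\mathbb R^k$. Suppose $\mathcal K$ contains the lines $\mathbb Rv_a$, and contains $\ker U_I$ for every minimal linearly dependent set $I$ of rows. Let $\delta:\mathcal K\to\mathbb R^n$ be six-term linear, with no zero coordinate in any $\delta(v_a)$. Then the columns of*

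$$X_{ia}=\begin{cases}\operatorname{sign}(Uv_a)_i&\text{if }(Uv_a)_i\neq0,\\ \operatorname{sign}\delta(v_a)_i&\text{otherwise}\end{cases}$$

*are topes of a uniform oriented matroid of rank $k$.*

*Proof.* On any six subspaces $L_1,\dots,L_6\subseteq\mathcal K$, the map $\delta$ agrees with a single matrix $\Delta\in\mathbb R^{n\times k}$. Indeed, $\delta$ is linear on each $L_l$. The linear map $(z_l)\mapsto\sum_l\delta(z_l)$ on their direct sum vanishes whenever $\sum_lz_l=0$. It therefore descends to $\sum_lL_l$, and we extend it to $\mathbb R^k$.

*Definition of $\chi$.* For a $k$-tuple $B$ of distinct rows, let $K_B=\ker U_B$ and $c=\dim K_B$. Either $K_B=\{0\}$ or $B$ contains a minimal dependent set, so $K_B\subseteq\mathcal K$. Fix a basis $b_1,\dots,b_k$ of $\mathbb R^k$ with determinant one whose first $c$ vectors span $K_B$. Use the same basis for all orderings of $B$. For $G\in\mathbb R^{n\times k}$ put

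$$D_B(G)=\det\big[(\delta(b_1)+Gb_1)_B,\ \dots,\ (\delta(b_c)+Gb_c)_B,\ U_Bb_{c+1},\ \dots,\ U_Bb_k\big].$$

The last $k-c$ columns are independent, and the first $c$ take arbitrary values as $G$ varies. Thus $D_B$ is a nonzero polynomial. Fix $G$ such that every $D_B(G)$ is nonzero, and so small that $\delta(v_a)+Gv_a$ has the same signs as $\delta(v_a)$ for all $a$. Set $\chi(B)=\operatorname{sign}D_B(G)$. This map is alternating.

Let $\Delta$ be any matrix agreeing with $\delta$ on $K_B$, and write $A(t)=U+t(\Delta+G)$. Applying $A(t)_B$ to the basis $b_1,\dots,b_k$ gives $\det A(t)_B=t^cD_B(G)+O(t^{c+1})$. Hence

$$\operatorname{sign}\det A(t)_B=\chi(B)\quad\text{for all sufficiently small }t>0. \tag{3}$$

*Condition (1).* Choose $\Delta$ agreeing with $\delta$ on the kernels of the six tuples in (1). By (3), for small $t>0$ the six values of $\chi$ are the signs of the corresponding minors of the one real matrix $A(t)$. The three signed products of these minors sum to zero, by the Grassmann–Plücker identity. So their signs are not all equal.

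*Condition (2).* Fix a column $a$ and a tuple $C=(i_0,\dots,i_k)$. These $k+1$ rows of $U$ contain a minimal dependent set $I$. Deleting any one row of $C$ leaves a spanning set for the rows in $I$, so $K_{C\setminus i_j}\subseteq\ker U_I$ for every $j$.

Choose $\Delta$ agreeing with $\delta$ on $\ker U_I$ and on $\mathbb Rv_a$. For small $t>0$, (3) holds for all the tuples $C\setminus i_j$, and $A(t)v_a$ has the signs of column $a$ of $X$. By Cramer's rule,

$$\sum_{j=0}^k(-1)^j\det A(t)_{C\setminus i_j}\,\big(A(t)v_a\big)_{i_j}=0.$$

The terms of this sum have the signs (2), which are therefore not all equal. □

We now need six-term linear maps that take prescribed values at $m$ points, where $m$ is much larger than the dimension. We obtain them by reading a measure off its first few moments.

**Definition 3.** *For an integer $s\ge1$, a vector $\alpha\in\mathbb R^m$ is* $s$-simple *if some nonzero polynomial $Q$ of degree at most $s$ satisfies*

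$$\sum_{a=1}^m\alpha_a\,Q(a)\,a^j=0\qquad\text{for }0\le j<6s.$$

The standard basis vector $e_a$ is $s$-simple, with $Q(x)=x-a$. Multiples of $s$-simple vectors are $s$-simple.

**Lemma 5.** *There is a map $\alpha\mapsto\hat\alpha\in\mathbb R^m$ on $s$-simple vectors, with $\hat e_a=e_a$, that has the following property. If $\alpha^1,\dots,\alpha^6$ are $s$-simple and $\beta=\sum_lc_l\alpha^l$ satisfies $\sum_a\beta_aa^j=0$ for $0\le j<6s$, then $\sum_lc_l\hat\alpha^l=0$.*

*Proof.* For each $s$-simple $\alpha$ fix a polynomial $Q$ as in Definition 3, taking $Q=x-a$ for $e_a$. Put

$$R_\alpha(x)=\frac1{Q(x)}\sum_a\alpha_a\frac{Q(x)-Q(a)}{x-a}.$$

The sum is a polynomial, so $R_\alpha$ is a rational function with denominator $Q$. Let $\hat\alpha_a$ be its residue at $a$. Since $R_{e_a}=1/(x-a)$, we have $\hat e_a=e_a$.

Expanding $1/(x-a)=\sum_{j\ge0}a^jx^{-j-1}$ and using Definition 3, we get, as $x\to\infty$,

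$$\sum_a\frac{\alpha_a}{x-a}-R_\alpha(x)=\frac1{Q(x)}\sum_a\frac{\alpha_aQ(a)}{x-a}=O(x^{-6s-1}).$$

The assumption on $\beta$ gives $\sum_a\beta_a/(x-a)=O(x^{-6s-1})$. Therefore $R=\sum_lc_lR_{\alpha^l}$ is $O(x^{-6s-1})$. The product of the six denominators has degree at most $6s$, so multiplying $R$ by it gives a polynomial that tends to zero. Thus $R=0$, and all its residues vanish. □

Combining the two lemmas gives the criterion.

**Theorem 6.** *Let $k\ge2$, let $v_1,\dots,v_m\in\mathbb R^k$, and let $W_1,\dots,W_n$ be subspaces of $\mathbb R^k$. Suppose that:*

*(i) for each $0\le j<6s$, some linear functional takes the value $a^j$ at $v_a$ for all $a$;*

*(ii) whenever $I\subseteq[n]$ satisfies $\dim\sum_{i\in I}W_i<|I|$, every $\alpha$ for which $\sum_a\alpha_av_a$ is orthogonal to $\sum_{i\in I}W_i$ is $s$-simple.*

*Then $Z=\{(i,a):W_i\perp v_a\}$ is free in rank $k$. If there are $w_i\in W_i$ with $\langle w_i,v_a\rangle>0$ for all $(i,a)\notin Z$, the signs outside $Z$ can be taken to be $+1$.*

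*Proof.* We may assume $k<n$. Let $V=\operatorname{span}\{v_a\}$. Choose rows $u_i\in W_i+V^\perp$ for a matrix $U$ so that every set of rows has the largest rank that such a choice allows, and so that $\langle u_i,v_a\rangle\ne0$ for $(i,a)\notin Z$. These conditions hold on a dense open set of choices. If the $w_i$ are given, we can therefore also arrange that these inner products are positive. In either case the zeros of $(\langle u_i,v_a\rangle)$ are exactly $Z$.

Let

$$\mathcal K=\Big\{\sum_a\alpha_av_a:\ \alpha\text{ is }s\text{-simple}\Big\}.$$

This set contains the lines $\mathbb Rv_a$. Let $I$ be a minimal dependent set of rows, and let $L$ be their span, of dimension $|I|-1$. For each $i\in I$ we have $W_i+V^\perp\subseteq L$, since otherwise another choice of $u_i$ would raise the rank of $I$. In particular $\dim\sum_{i\in I}W_i<|I|$. Every vector in $\ker U_I=L^\perp$ lies in $V$ and is orthogonal to these $W_i$. By (ii), $\ker U_I\subseteq\mathcal K$.

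Given any sign matrix $Y$, define

$$\delta\Big(\sum_a\alpha_av_a\Big)=Y\hat\alpha\qquad(\alpha\ s\text{-simple}).$$

By (i), $\sum_a\beta_av_a=0$ implies $\sum_a\beta_aa^j=0$ for all $j<6s$. Lemma 5 then shows that $\delta$ is well defined and six-term linear, and that $\delta(v_a)$ is column $a$ of $Y$. Lemma 4 gives a matrix in $\mathcal O(n,m,k)$ that equals $Y$ on $Z$. Its other entries are determined by $U$, which does not depend on $Y$. □

## 4 Large Free Sets

It remains to find vectors and subspaces that satisfy Theorem 6 and are often orthogonal. In fixed rank we make inner products of small integer vectors cancel. To free almost every entry we use vectors with disjoint supports.

**Fixed rank** The powers of a column index are large numbers, but they are linear functions of their digits, which are small.

*Proof of Theorem 3.* Let $M=\lceil(2n)^{2/s}\rceil$. Then $M^s\ge4n^2$ and $M^2\le8n^{4/s}$. For $a\in[n]$, write each of $a,a^2,\dots,a^s$ with $s^2$ digits in base $M$. Collect these digits in $x(a)\in\{0,\dots,M-1\}^w$, where $w=s^3$. There is a linear map $Q\mapsto c_Q\in\mathbb R^{w+1}$, defined on polynomials of degree at most $s$, such that $\langle c_Q,(1,x(a))\rangle=Q(a)$ for all $a$. Set

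$$v_a=(1,x(a))\otimes(1,a,\dots,a^{6s-1}).$$

The dimension is $6s(w+1)\le7s^4$, and (i) holds.

Choose $\xi_1,\dots,\xi_n$ independently and uniformly from $\{0,\dots,M-1\}^w$. We claim that with positive probability,

$$\text{every subfamily of rank }\rho\le w-s\text{ has at most }2\rho\text{ members.} \tag{4}$$

A violation gives $\rho$ members whose span contains $\rho+1$ others. A subspace of dimension at most $\rho$ contains at most $M^\rho$ grid points, and so contains a given $\xi_i$ with probability at most $M^{-s}$. The probability of a violation is thus at most

$$\sum_{\rho\ge0}n^{2\rho+1}M^{-s(\rho+1)}\le\sum_{\rho\ge0}4^{-\rho-1}<1.$$

Fix vectors satisfying (4). Let $b_i$ be the most frequent value of $\langle\xi_i,x(a)\rangle$ over $a\in[n]$, and put

$$g_i=(-b_i,\xi_i),\qquad W_i=g_i\otimes\mathbb R^{6s}.$$

The inner product takes at most $wM^2$ values. So each row of $Z$ has at least $n/(wM^2)\ge n^{1-4/s}/(8s^3)$ entries.

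To check (ii), suppose $\dim\sum_{i\in I}W_i<|I|$. Let $L=\operatorname{span}\{g_i:i\in I\}$, and let $\rho$ be the rank of $(\xi_i)_{i\in I}$. Then $2\rho\le6s\dim L<|I|$, so (4) gives $\dim L\ge\rho\ge w-s+1$. Thus $L$ has codimension at most $s$ in $\mathbb R^{w+1}$. The polynomials of degree at most $s$ form a space of dimension $s+1$, so $c_Q\in L$ for some nonzero $Q$. If $\sum_a\alpha_av_a$ is orthogonal to $L\otimes\mathbb R^{6s}$, then $\sum_a\alpha_aQ(a)a^j=0$ for all $j<6s$. This is (ii), and Theorem 6 gives the free set.

For the converse, any $k+1$ elements of an oriented matroid of rank at most $k$ contain a signed circuit, and no tope agrees with a circuit on its whole support. A shattered set therefore contains no complete submatrix with $k+1$ rows and $2^{k+1}$ columns. By the Kővári–Sós–Turán theorem [18], a subset of $[n]\times[n]$ with no complete $p\times q$ submatrix has at most $(q-1)^{1/p}n^{2-1/p}+(p-1)n$ entries. This gives the stated bound. □

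**Almost all entries** We encode the column index by repeated polynomial evaluation over the integers, as in a concatenated Reed–Solomon code. Each round roughly takes the square root of the number of digits. The encoding forces every sparse combination of codewords to be simple.

**Lemma 7.** *Let $m\ge16$ and $\kappa\ge1$ be integers. Put*

$$d=\lceil\log\log\log m\rceil,\qquad s=2^d\kappa,\qquad q=\lceil48s\log m\rceil,\qquad k=q^{d+8}.$$

*There are $v_1,\dots,v_m\in\{0,1\}^k$, each with $q^d$ ones, that satisfy condition (i) of Theorem 6 and have the following property. If $\sum_a\alpha_av_a$ has at most $\kappa q^d$ nonzero coordinates, then $\alpha$ is $s$-simple.*

*Proof.* Let $N=6s$ and $L_h=4\cdot2^{2^h}$. We build a $q$-ary tree with its root at height $d$ and its leaves at height $0$. A node at height $h$ carries a function $\varphi:[m]\to\{0,\dots,q^{L_h}-1\}$. The root carries $\varphi(a)=a$, which is allowed because $L_d\ge4\log m$.

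Consider a node at height $h\ge1$, and let $\ell=\sqrt{L_h}=2\cdot2^{2^{h-1}}$. Then $\ell\le2\log m$, so

$$q\ge4N\ell. \tag{5}$$

Write $\varphi(a)$ with $\ell$ digits in base $q^\ell$. Let $P_a$ be the polynomial of degree less than $\ell$ with these digits as coefficients, so that $\varphi(a)=P_a(q^\ell)$. The children of the node carry the functions

$$\varphi_\lambda(a)=P_a(\lambda),\qquad\lambda=0,\dots,q-1.$$

Their values are nonnegative integers less than $q^{2\ell}=q^{L_{h-1}}$, as required.

There are $q^d$ leaves, and their functions take values below $q^8$. Index the coordinates of $\mathbb R^k$ by pairs consisting of a leaf and such a value. For each leaf, let $v_a$ have a one at the value that the leaf's function takes at $a$.

*Condition (i).* For $j<N$, the polynomial $P_a^j$ has degree less than $q$, by (5). Lagrange interpolation expresses $\varphi^j$ as a linear combination of the functions $\varphi_\lambda^j$, with coefficients independent of $a$. Iterating expresses $a^j$ through the $j$th powers of the leaf functions. Each of these is a linear function of $v_a$.

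*Sparse combinations.* Fix $\alpha$, and define the Hankel matrix

$$H(\varphi)=\Big(\sum_a\alpha_a\,\varphi(a)^{i+j}\Big)_{0\le i,j<N}.$$

We claim that at each internal node,

$$\operatorname{rank}H(\varphi)\le\frac2q\sum_{\lambda=0}^{q-1}\operatorname{rank}H(\varphi_\lambda). \tag{6}$$

Regard $\lambda$ as a real variable. The entries of $H(\varphi_\lambda)$ are polynomials in $\lambda$ of degree at most $2N\ell$, and at $\lambda=q^\ell$ the matrix equals $H(\varphi)$. Let $\rho=\operatorname{rank}H(\varphi)$, which we may assume is positive, and take a $\rho\times\rho$ minor that is nonzero at $q^\ell$. It is a nonzero polynomial of degree at most $2N\ell\rho$.

The determinant of a polynomial matrix vanishes at a point to order at least the corank of the matrix there. Counting zeros and using (5),

$$\sum_{\lambda=0}^{q-1}\big(\rho-\operatorname{rank}H(\varphi_\lambda)\big)\le2N\ell\rho\le\frac{q\rho}2.$$

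This proves (6).

Let $z=\sum_a\alpha_av_a$. At a leaf, $H(\varphi)$ is the sum over values $c$ of the rank-one matrices $(c^{i+j})_{i,j}$, weighted by the corresponding coordinates of $z$. The ranks at all the leaves therefore add up to at most $|\operatorname{supp}z|$. Applying (6) at every height bounds the rank at the root by $(2/q)^d|\operatorname{supp}z|\le s$.

The first $s+1$ rows of the root matrix are then linearly dependent. The coefficients of a dependence define the polynomial $Q$ of Definition 3. □

*Proof of Theorem 1.* Apply Lemma 7 with $\kappa=\lceil(2/\epsilon)\ln(8n^2)\rceil$. Since $2^d\le2\log m$, we have $q=O(\log n\log^2m/\epsilon)$, so $k=q^{d+8}$ obeys the stated bound. We may assume $k<n$.

Independently for each $i\in[n]$, form $A_i\subseteq[k]$ by including every coordinate independently with probability $\epsilon/(2q^d)$. Condition on the event that $A_i$ meets the supports of at most $\epsilon m$ of the vectors $v_a$. The expected number of supports met is at most $\epsilon m/2$, so this event has probability at least $1/2$. Consequently, for any fixed $D\subseteq[k]$ with $|D|>\kappa q^d$,

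$$\Pr(A_i\cap D=\emptyset)\le2e^{-\epsilon\kappa/2}\le\frac1{4n^2}.$$

Call $I\subseteq[n]$ *bad* if $\bigcup_{i\in I}A_i$ has fewer than $|I|$ elements and omits more than $\kappa q^d$ coordinates. For $|I|=j$, there are at most $n^j$ choices of $I$ and at most $k^j\le n^j$ choices of the union. The probability that a bad set exists is at most

$$\sum_{j\ge1}n^{2j}(4n^2)^{-j}<1.$$

Fix an outcome with no bad set, and let $W_i$ be the coordinate subspace on $A_i$. If $\dim\sum_{i\in I}W_i<|I|$, then every vector orthogonal to this sum has at most $\kappa q^d$ nonzero coordinates. Lemma 7 thus gives both conditions of Theorem 6.

The free set is $Z=\{(i,a):A_i\cap\operatorname{supp}v_a=\emptyset\}$, which has at least $(1-\epsilon)m$ entries in each row. Taking $w_i$ to be the indicator vector of $A_i$ makes the remaining signs positive. □

## 5 Sign-Rank and Combined Classifiers

The oriented matroids we have built stay far from realizable even if the dimension is increased enormously and many errors are allowed.

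**Corollary 8.** *(a) For $s\ge4$ and $n\ge2$, some matrix in $\mathcal O(n,n,7s^4)$ has sign-rank at least $n^{1-4/s}/(128s^3)$.*

*(b) For every $0<\epsilon<1/4$ there is $c>0$ such that the following holds for $n=m\ge16$, with $k$ as in Theorem 1. Some $X\in\mathcal O(n,n,k)$ differs from every matrix of sign-rank at most $cn$ in at least a $\frac12-2\epsilon$ fraction of the entries.*

*Proof.* Warren's theorem [6] states that $p$ quadratic polynomials in $v\le p$ real variables attain at most $(8ep/v)^v$ patterns of nonzero signs. The entries of an $n\times n$ matrix of rank at most $r$ are quadratic in $2nr$ variables.

(a) Let $Z$ be the free set of Theorem 3. Let $r$ be the largest sign-rank among the resulting $2^{|Z|}$ matrices, and put $x=|Z|/(2nr)$. If $x\ge1$, Warren's theorem gives $2^x\le8ex$. In all cases, then, $x<8$, so $r>|Z|/(16n)$.

(b) Choose $c\le1/2$ with $c\ln(4e/c)<\epsilon^2$. At most $(4e/c)^{2cn^2}<e^{2\epsilon^2n^2}$ matrices have sign-rank at most $cn$. By Hoeffding's inequality [19], a uniformly random $Y$ is within error $\frac12-\epsilon$ of a given one with probability at most $e^{-2\epsilon^2n^2}$. So some $Y$ is that close to none of them. By Theorem 1, we can take $X$ within error $\epsilon$ of this $Y$. □

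We can also spread the errors in Theorem 1 evenly, and then remove them by combining a few topes.

**Corollary 9.** *Let $Y\in\{\pm1\}^{n\times m}$ with $n\ge2$ and $m\ge16$. Let $0<\epsilon<1/4$ and $J=\lceil3\ln(2nm)/\epsilon\rceil$. There is a uniform oriented matroid, with rank bounded as in Theorem 1 for $mJ$ columns, that has topes $T^{a,1},\dots,T^{a,J}$ for each $a\in[m]$ such that:*

- *if $Y_{ia}=+1$, then $T^{a,j}_i=+1$ for every $j$;*
- *if $Y_{ia}=-1$, then $T^{a,j}_i=-1$ for at least $(1-2\epsilon)J$ values of $j$.*

*Proof.* Take $Z\subseteq[n]\times[mJ]$ from Theorem 1, and partition its columns at random into $m$ groups of size $J$. For a fixed row and group, the number of entries outside $Z$ is hypergeometric with mean at most $\epsilon J$. Chernoff's bound applies to sampling without replacement [19], so this number exceeds $2\epsilon J$ with probability at most $e^{-\epsilon J/3}\le1/(2nm)$. Fix a partition for which this never happens. In row $i$, give the free entries of group $a$ the sign $Y_{ia}$. □

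Thus every class of $n$ concepts on $n$ points is represented *exactly* by intersections of $O(\log n)$ topological halfspaces in dimension $(\log n)^{O(\log\log\log n)}$. The same is true with majority votes in place of intersections.

Averaging over $j$ also shows that one oriented matroid contains, for every concept and every distribution on the points, a tope with error at most $2\epsilon$. The corresponding parameter for real halfspaces is the approximate sign-rank, which is $\Omega_\epsilon(n/\log^2n)$ for random classes [20].

## 6 Discussion

We asked whether the generalization of low-rank matrices follows from the combinatorics of linear separation, as expressed by the oriented matroid axioms. Those axioms give generalization from a vanishing fraction of the entries when $k=o(\log n)$, as any VC class of dimension $k$ does. At rank $(\log n)^{O(\log\log\log n)}$ they give none, although real matrices continue to generalize up to rank $o(n)$. No analysis of overlaps can therefore remove realizability from the argument of [1].

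Two quantitative gaps remain. We do not know whether Theorem 1 holds in polylogarithmic rank. We also do not know the true rate at which the exponent in Theorem 3 approaches $2$: the deficit lies between the orders $1/k$ and $k^{-1/4}$.

We have not shown that every matrix lies exactly in $\mathcal O(n,m,k)$ for small $k$. In our construction the entries outside $Z$ keep the signs of a real matrix of rank $k$. Whether Forster's $\sqrt n$ lower bound for Hadamard matrices [21] extends to oriented matroids remains open. If it does, Theorem 1 shows that the bound can be destroyed by changing a vanishing fraction of the entries.
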